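# A SHORT CONVERGENCE PROOF FOR THE SAFEGUARDED SKETCHED TRUST-REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of first-order convergence for the sketched trust-region method of Muthukumar, Kouri, and Udell. The method solves finite-dimensional dynamic optimization problems using gradients computed from a compressed state. The original proof bounds the errors in the state, the adjoint, and the gradient, and then appeals to the theory of inexact trust-region methods. We replace the three bounds by one compactness argument, and the appeal by a direct comparison of accepted and rejected steps. The proof covers continuously differentiable problems whose state equation has a unique solution with invertible state Jacobian. It uses no Lipschitz constants and no second derivatives. As in the original analysis, the iterates and model Hessians are assumed bounded. We also require that reconstructed states with small residual stay bounded, and that either the growth or the reduction of the radius is limited. These two safeguards are absent from the published statement, and scalar examples show that it is false if either is left out.

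**Key words.** dynamic optimization, sketching, trust-region method, inexact gradient, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction

In this paper, we give an elementary proof of a corrected form of the main convergence theorem of Muthukumar, Kouri, and Udell [9]. The theorem concerns the problem

$$
\underset{u_n\in\mathbb R^M,\ z_n\in\mathbb R^m}{\text{minimize}}\ \sum_{n=1}^N f_n(u_{n-1},u_n,z_n)
\quad\text{subject to}\quad c_n(u_{n-1},u_n,z_n)=0,\quad n=1,\dots,N,
\tag{1.1}
$$

with states $u_n$, controls $z_n$, and a given $u_0$. Eliminating the states leaves an objective $F$ that depends only on the control trajectory $Z$. Its gradient depends on the whole state trajectory, which may be too large to store.

The sketched trust-region method stores a randomized low-rank sketch instead. At the iterate $Z_\ell$, it raises the rank until the reconstructed state nearly solves the state equation, and it computes an approximate gradient $g_\ell$ from that state. Theorem 4.7 of [9] asserts that

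$$
\liminf_{\ell\to\infty}\|g_\ell\|=\liminf_{\ell\to\infty}\|\nabla F(Z_\ell)\|=0.
\tag{1.2}
$$

Its hypotheses include bounded iterates, two continuous derivatives of $F$, uniform singular value bounds for the state Jacobian, and four Lipschitz conditions.

**1.1. Error bounds versus continuity: Earlier proofs.** The proof in [9] has two halves. The first follows Zahr, Carlberg, and Kouri [13]. It bounds the state error by the residual, then the adjoint error, and then the gradient error. The outcome is the accuracy condition of [6, 7],

$$
\|g_\ell-\nabla F(Z_\ell)\|\le\theta\min\{\|g_\ell\|,\Delta_\ell\},
\tag{1.3}
$$

where $\Delta_\ell$ is the trust-region radius. The second half, which passes from (1.3) to (1.2), is delegated to [7]. The method was later extended to nonsmooth problems [1] through the trust-region framework of [2], which rests on an analogue of (1.3). We know of no proof of the theorem that avoids the first half.

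For the second half there are two standard arguments. When the reduction of the radius is limited, one shows by induction that the radius stays away from zero [4, section 6.4]. Rieussec and Bastin [11] organize a large class of radius rules around such a lower bound. When the growth of the radius is limited, one shows that the radii are summable, using a geometric series for each run of rejected steps. The closest work of this kind is that of Garreis and Ulbrich [5], who need no second derivatives of the objective and allow general moduli in place of the linear bound (1.3).

The idea that a qualitative condition on the gradient error can suffice goes back to Moré [8]; see also Carter [3]. All of these trust-region theorems take the accuracy of the gradient as a hypothesis, which must then be verified for sketched gradients.

**1.2. A compactness argument for sketched gradients.** Our proof makes no estimate of the state, adjoint, or gradient error. A limit of states with vanishing residual solves the state equation, so it is the true state, and the adjoint formula is continuous there. This observation (Lemma 4.1) replaces the first half.

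For the second half, we use two classical facts [4, 10], both proved below. If the gradients stay away from zero, then rejected steps are long and accepted steps have vanishing radii. A limit on either growth or reduction prevents the radius from crossing this gap in one of the two directions. Eventually, then, all steps are accepted or all are rejected, and both cases are impossible. This ending needs neither the induction nor the summation, and it treats both kinds of radius rule at once. The price is that the proof is qualitative and uses the finite dimension of (1.1).

We do not prove [9, Theorem 4.7] word for word, because as printed it is false (section 6). We add two conditions.

- Reconstructed states with small residual must stay bounded. The original proof uses a stronger condition tacitly, and ours is automatic for linear state equations.
- The radius must either never grow by more than a fixed factor, or never be cut below a fixed fraction of a rejected step. Any fixed-factor rule qualifies.

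With these corrections we obtain (1.2) for every realization of the sketches that satisfies them. The singular value bounds, Lipschitz conditions, and second derivatives are no longer needed.

**1.3. Outline.** Sections 2 and 3 recall the adjoint formula and the sketch. Section 4 states the algorithm, and subsection 4.3 contains the entire convergence proof. Section 5 verifies the assumptions for linear state equations. Section 6 shows that neither added condition can be deleted.

## 2. Problem formulation

Stack the states into $U\in\mathbb R^{MN}$ and the controls into $Z\in\mathbb R^{mN}$. Then (1.1) asks to minimize $f(U,Z)$ subject to $c(U,Z)=0$, where $c$ takes values in $\mathbb R^{MN}$. We use the Euclidean inner product and norm for vectors and the Frobenius norm for matrices. The symbols $\mathsf d_1$ and $\mathsf d_2$ denote derivatives with respect to $U$ and $Z$.

**2.1. The reduced problem.** We ask of the problem only the standing assumptions of [9, section 2.1].

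**Assumption A.** *The functions $f$ and $c$ are continuously differentiable. For each $Z$, the equation $c(U,Z)=0$ has exactly one solution $U=S(Z)$, and $\mathsf d_1c(S(Z),Z)$ is invertible.*

By uniqueness, $S$ agrees with the local solution given by the implicit function theorem. Hence $S$ is continuously differentiable, with $S'=-(\mathsf d_1c)^{-1}\mathsf d_2c$. So is the reduced objective $F(Z):=f(S(Z),Z)$.

**2.2. The adjoint formula.** Given any state $U$, the adjoint method solves $(\mathsf d_1c)^*\Lambda=-\mathsf d_1f$ at $(U,Z)$ and returns $\mathsf d_2f+(\mathsf d_2c)^*\Lambda$. Its output is

$$
G(U,Z):=\mathsf d_2f(U,Z)-\mathsf d_2c(U,Z)^*\,\mathsf d_1c(U,Z)^{-*}\,\mathsf d_1f(U,Z).
$$

The map $G$ is defined and continuous on the open set where $\mathsf d_1c$ is invertible. The chain rule and the formula for $S'$ give

$$
G(S(Z),Z)=\nabla F(Z).
\tag{2.1}
$$

## 3. Sketching the state

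This section serves only to show that the rank loop of the algorithm terminates. The convergence proof does not depend on how the approximate states are produced.

The sketch is that of Tropp, Yurtsever, Udell, and Cevher [12]. Arrange a state trajectory as a matrix $A\in\mathbb R^{M\times N}$. For a rank parameter $r$, put $k=2r+1$ and $s=2k+1$. Draw independent standard Gaussian matrices $\Upsilon\in\mathbb R^{k\times M}$, $\Omega\in\mathbb R^{k\times N}$, $\Phi\in\mathbb R^{s\times M}$, and $\Psi\in\mathbb R^{s\times N}$, and store $\Upsilon A$, $A\Omega^*$, and $\Phi A\Psi^*$. Let $Q$ and $P$ be the orthonormal factors in thin QR factorizations of $A\Omega^*$ and $(\Upsilon A)^*$. The reconstruction is

$$
\widehat A:=QCP^*,\qquad C:=(\Phi Q)^\dagger(\Phi A\Psi^*)\big((\Psi P)^\dagger\big)^*.
$$

**Lemma 3.1.** *If $k\ge\operatorname{rank}A$, then $\widehat A=A$ almost surely.*

*Proof.* Almost surely, $A\Omega^*$ has the same range as $A$, and $A^*\Upsilon^*$ has the same range as $A^*$. Thus $A=Q(Q^*AP)P^*$. Given $Q$ and $P$, the matrices $\Phi Q$ and $\Psi P$ are Gaussian with more rows than columns, so they almost surely have full column rank. Substituting the expression for $A$ into the definition of $C$ gives $C=Q^*AP$. ∎

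## 4. Convergence of the sketched trust-region method

We first state the method and the conditions imposed on a run. We then prove convergence.

**4.1. The algorithm.** Algorithm 4.1 combines Algorithms 4.4 and 4.5 of [9]. Where the pseudocode and the text of [9] differ, we follow the text: the rank loop ends only when the residual test is passed, and $\rho_\ell$ is formed from the actual reduction. As usual, the Cauchy decrease constant is positive.

---

**Algorithm 4.1** Sketched trust-region method [9].

**Input:** Control $Z_0$, radius $\Delta_0>0$, rank parameter $r$, and constants $0<\eta_1<\eta_2<1$, $\gamma\in(0,1)$, and $\kappa_{\rm grad},\kappa_{\rm fcd}>0$.

Store a sketch of $S(Z_0)$. For $\ell=0,1,\dots$, do the following.

1. Reconstruct $\widehat U_\ell$ from the stored sketch and set $g_\ell:=G(\widehat U_\ell,Z_\ell)$. Test whether $g_\ell$ is defined and
$$
\|c(\widehat U_\ell,Z_\ell)\|\le\kappa_{\rm grad}\min\{\|g_\ell\|,\Delta_\ell\}.
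\tag{4.1}
$$
If not, increase $r$, store a new sketch of $S(Z_\ell)$, and repeat this line.

2. Stop if $g_\ell=0$. Otherwise, choose a model Hessian $H_\ell$ and a step $\nu_\ell$ with $\|\nu_\ell\|\le\Delta_\ell$ and
$$
\mathrm{pred}_\ell:=-\langle g_\ell,\nu_\ell\rangle-\tfrac12\langle H_\ell\nu_\ell,\nu_\ell\rangle
\ \ge\ \kappa_{\rm fcd}\|g_\ell\|\min\Big\{\Delta_\ell,\frac{\|g_\ell\|}{1+\|H_\ell\|}\Big\}.
\tag{4.2}
$$

3. Evaluate $F(Z_\ell+\nu_\ell)$, storing a sketch of $S(Z_\ell+\nu_\ell)$, and set
$$
\rho_\ell:=\frac{F(Z_\ell)-F(Z_\ell+\nu_\ell)}{\mathrm{pred}_\ell}.
$$
If $\rho_\ell\ge\eta_1$, *accept* the step: $Z_{\ell+1}:=Z_\ell+\nu_\ell$. Otherwise, *reject* it: $Z_{\ell+1}:=Z_\ell$.

4. Choose
$$
\Delta_{\ell+1}\in
\begin{cases}
[\Delta_\ell,\infty)&\text{if }\rho_\ell\ge\eta_2,\\
[\gamma\|\nu_\ell\|,\Delta_\ell]&\text{if }\eta_1<\rho_\ell<\eta_2,\\
(0,\gamma\|\nu_\ell\|]&\text{if }\rho_\ell\le\eta_1.
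\end{cases}
$$

---

The exact state passes the test (4.1), so line 1 terminates almost surely by Lemma 3.1. If the algorithm stops, then (4.1) forces $\widehat U_\ell=S(Z_\ell)$, and (2.1) gives $\nabla F(Z_\ell)=0$. It remains to consider infinite runs. In such a run, $g_\ell\ne0$ and $\mathrm{pred}_\ell>0$ for all $\ell$. In particular, $\nu_\ell\neq0$ and $F(Z_\ell)$ is nonincreasing.

**4.2. Boundedness assumptions and safeguards.**

**Assumption B.** *The run has the following properties.*

1. *The iterates $Z_\ell$ are bounded, and $\|H_\ell\|\le\tau$ for some $\tau$ and all $\ell$.*
2. *The states $\widehat U_\ell$ with $\|c(\widehat U_\ell,Z_\ell)\|\le1$ form a bounded set.*
3. *For some $\Gamma\ge1$, at least one of the following holds:*

   (a) *$\Delta_{\ell+1}\le\Gamma\Delta_\ell$ for every accepted step $\ell$;*

   (b) *$\Delta_{\ell+1}\ge\|\nu_\ell\|/\Gamma$ for every rejected step $\ell$.*

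Condition 1 comes from [9, Theorem 4.7 and Assumption 2]. Conditions 2 and 3 are the two corrections. The proof in [9] needs more than condition 2: Lemma 4.5 there applies Proposition 4.1 to each $\widehat U_\ell$, and that proposition concerns only states in a fixed bounded set $\mathfrak U_0$. Membership in $\mathfrak U_0$ is assumed explicitly in the fixed-rank results [9, Corollary 4.3 and Theorem 4.4].

**4.3. The convergence proof.** The following lemma is our only use of the residual test.

**Lemma 4.1.** *Let Assumptions A and B hold for an infinite run. Every subsequence along which $\min\{\|g_\ell\|,\Delta_\ell\}\to0$ has a further subsequence along which $Z_\ell\to Z_*$ and $g_\ell\to\nabla F(Z_*)$ for some $Z_*$.*

*Proof.* Along the subsequence, $c(\widehat U_\ell,Z_\ell)\to0$ by (4.1). By conditions 1 and 2, a further subsequence of $(\widehat U_\ell,Z_\ell)$ converges to some $(U_*,Z_*)$. Then $c(U_*,Z_*)=0$, so $U_*=S(Z_*)$. Since $G$ is continuous at this point, (2.1) gives $g_\ell=G(\widehat U_\ell,Z_\ell)\to\nabla F(Z_*)$. ∎

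**Theorem 4.2** (convergence of the safeguarded method). *Under Assumption A, every infinite run of Algorithm 4.1 that satisfies Assumption B has*

$$
\liminf_{\ell\to\infty}\|g_\ell\|=\liminf_{\ell\to\infty}\|\nabla F(Z_\ell)\|=0.
$$

*Proof.* It suffices to find a subsequence with $g_\ell\to0$. Indeed, Lemma 4.1 then gives a further subsequence with $\nabla F(Z_\ell)\to\nabla F(Z_*)=\lim g_\ell=0$.

Suppose there is none. Since no $g_\ell$ vanishes, there is $\varepsilon>0$ with $\|g_\ell\|\ge\varepsilon$ for all $\ell$. With $a:=\kappa_{\rm fcd}\min\{1,\varepsilon/(1+\tau)\}$, (4.2) gives

$$
a\min\{\Delta_\ell,1\}\ \le\ \frac{\mathrm{pred}_\ell}{\|g_\ell\|}\ \le\ \|\nu_\ell\|+\frac{\tau}{2\varepsilon}\|\nu_\ell\|^2.
\tag{4.3}
$$

*Step 1: There is $\delta>0$ such that $\rho_\ell\ge\eta_2$ whenever $\|\nu_\ell\|\le\delta$.* Otherwise, since no $\nu_\ell$ vanishes, there is a subsequence with $\nu_\ell\to0$ and $\rho_\ell<\eta_2$. Along it, $\Delta_\ell\to0$ by (4.3). By Lemma 4.1, we may therefore assume that $Z_\ell\to Z_*$ and $g_\ell\to\nabla F(Z_*)$.

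The mean value theorem gives $F(Z_\ell+\nu_\ell)-F(Z_\ell)=\langle\nabla F(\xi_\ell),\nu_\ell\rangle$ for some $\xi_\ell$ between $Z_\ell$ and $Z_\ell+\nu_\ell$, and $\xi_\ell\to Z_*$. Once $\Delta_\ell\le1$, (4.3) gives $\mathrm{pred}_\ell\ge a\varepsilon\|\nu_\ell\|$. Hence

$$
|\rho_\ell-1|
=\frac{\big|\langle g_\ell-\nabla F(\xi_\ell)+\tfrac12H_\ell\nu_\ell,\ \nu_\ell\rangle\big|}{\mathrm{pred}_\ell}
\le\frac{\|g_\ell-\nabla F(\xi_\ell)\|+\tfrac\tau2\|\nu_\ell\|}{a\varepsilon}\longrightarrow0,
$$

which contradicts $\rho_\ell<\eta_2<1$.

*Step 2: The radii of accepted steps tend to zero, if there are infinitely many.* The values $F(Z_\ell)$ are nonincreasing, and they are bounded because the iterates are. Their differences therefore tend to zero. For an accepted step, (4.3) gives

$$
F(Z_\ell)-F(Z_{\ell+1})\ \ge\ \eta_1a\varepsilon\min\{\Delta_\ell,1\},
\tag{4.4}
$$

and the claim follows.

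*Step 3: Comparison of accepted and rejected steps.* By Steps 1 and 2, for all large $\ell$,

$$
\text{step }\ell\text{ accepted}\ \Longrightarrow\ \Delta_\ell\le\delta/\Gamma,
\qquad
\text{step }\ell\text{ rejected}\ \Longrightarrow\ \Delta_\ell\ge\|\nu_\ell\|>\delta.
$$

From then on, condition 3(a) forbids a rejected step directly after an accepted one, and condition 3(b) forbids an accepted step directly after a rejected one. In either case, the steps are eventually all rejected or eventually all accepted.

If they are all rejected, then $\delta<\Delta_{\ell+1}\le\gamma\Delta_\ell$ for all large $\ell$, which is impossible. If they are all accepted, then $\|\nu_\ell\|\le\delta$, so $\rho_\ell\ge\eta_2$ by Step 1. Thus $\Delta_{\ell+1}\ge\Delta_\ell>0$ for all large $\ell$, contrary to Step 2. ∎

*Remark* 4.3. No linear error bound is concealed in Lemma 4.1, since under Assumption A none need exist. For $c(u,z)=u-z$ and $f(u,z)=|u|^{3/2}$ at $z=0$, the residual is $|u|$ and the gradient error is $\frac32|u|^{1/2}$.

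*Remark* 4.4. We used (4.1) only to know that the residual tends to zero with $\min\{\|g_\ell\|,\Delta_\ell\}$. The proof is therefore unchanged if the test uses a weighted norm, as in [9, section 6], or the squared norm returned by [9, Algorithm A.2].

**4.4. The full sequence of gradients.** Although [9] claims only (1.2), a classical argument [4, Theorem 6.4.6] now gives more.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.2, $\nabla F(Z_\ell)\to0$.*

*Proof.* Otherwise, the bounded sequence $Z_\ell$ has an accumulation point $Z_*$ with $\nabla F(Z_*)\ne0$. By Lemma 4.1, no subsequence has both $Z_\ell\to Z_*$ and $g_\ell\to0$. So there is $\varepsilon\in(0,1]$ such that $\|g_\ell\|\ge\varepsilon$ whenever $\|Z_\ell-Z_*\|\le2\varepsilon$. Inequality (4.4), with this $\varepsilon$, holds for accepted steps that start in this ball.

The iterates come within $\varepsilon$ of $Z_*$ infinitely often, and by Theorem 4.2 they leave the ball infinitely often. Each such passage has length at least $\varepsilon$, so it lowers $F$ by at least $\eta_1a\varepsilon^2$. This contradicts the boundedness of $F(Z_\ell)$. ∎

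## 5. Linear state equations

For linear dynamics, condition 2 of Assumption B is no restriction.

**Proposition 5.1.** *Let Assumption A hold with $c(U,Z)=L(Z)U-b(Z)$. Then every run with bounded iterates satisfies condition 2.*

*Proof.* We have $\widehat U_\ell=S(Z_\ell)+L(Z_\ell)^{-1}c(\widehat U_\ell,Z_\ell)$. The continuous maps $S$ and $L(\cdot)^{-1}$ are bounded on bounded sets. ∎

The discretized parabolic control problems of [9, section 5] have this form, and their reduced objective is a strongly convex quadratic. Since $F(Z_\ell)$ is nonincreasing, the iterates are bounded. For these problems, Corollary 4.5 shows that every infinite run with bounded model Hessians that satisfies condition 3 converges to the optimal control.

*Remark* 5.2. For nonlinear dynamics with bounded iterates, condition 2 can be enforced by adding $\|\widehat U_\ell\|\le2\|S(Z_\ell)\|$ to the test in line 1. The left side equals $\|C\|$, and the right side can be accumulated in one scalar during the state solve. The exact state passes the enlarged test.

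## 6. Counterexamples

Each example below satisfies all the hypotheses printed in [9, Theorem 4.7], has bounded model Hessians, and violates (1.2). Each fails exactly one condition of Assumption B. We take $M=N=m=1$ and solve the trust-region subproblems exactly, so (4.2) holds with $\kappa_{\rm fcd}=\frac12$. The constants $\eta_1,\eta_2,\gamma,\kappa_{\rm grad}$ are arbitrary. We write $\mathfrak Z_0$ and $\mathfrak U_0$ for the sets in [9, Assumption 1].

**6.1. A run without the radius safeguard.** Let $c(u,z)=u$ and $f(u,z)=z^2$, with $\mathfrak Z_0=(0,3)$ and $\mathfrak U_0=(-1,1)$. The state is zero, so every sketch and every gradient is exact. Start at $z=2$, and take $H_\ell=1$ and

$$
\Delta_{2j}=4,\qquad \Delta_{2j+1}=\delta_j:=2^{-j-1}\min\{\gamma,1-\eta_2\}.
$$

We check that these radii are allowed while the current iterate $z$ lies in $[1,2]$.

- At iteration $2j$, the step is $-2z$, and $\rho_{2j}=0$. The step is rejected, and $\delta_j\le\gamma|\nu_{2j}|$ is an allowed radius.
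- At iteration $2j+1$, the step is $-\delta_j$, and $\rho_{2j+1}=1-\delta_j/(4z-\delta_j)\ge\eta_2$. The step is accepted, and the radius may return to $4$.

Since $\sum_j\delta_j<1$, the iterates never leave $[1,2]$. Hence $g_\ell=F'(Z_\ell)\ge2$ for all $\ell$. Only condition 3 fails. The example also shows that an upper bound on the radii would not repair the theorem.

**6.2. A run with unbounded reconstructed states.** After a rejection, the first sketch tested is that of the rejected trial state; see lines 6, 8, and 9 of [9, Algorithm 4.5]. This state can be far away and still have a small residual. Let

$$
c(u,z)=(u-z)e^{-(u-z)^2},\qquad f(u,z)=-\frac{u}{1+u^2},\qquad \mathfrak Z_0=\mathfrak U_0=(2.7,\,3.1).
$$

Then $S(z)=z$, and $\mathsf d_1c$ is bounded away from zero on $\mathfrak U_0\times\mathfrak Z_0$. Since $\mathsf d_2c=-\mathsf d_1c$, we have

$$
G(u,z)=F'(u)=\frac{u^2-1}{(1+u^2)^2}\qquad\text{whenever }(u-z)^2\ne\tfrac12.
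$$

By Lemma 3.1, almost surely every sketch reproduces the scalar from which it was formed. Start at $z=3$, put $R_j=2^jR_0$, and take

$$
(\Delta_{2j},H_{2j})=(R_j,0),\qquad(\Delta_{2j+1},H_{2j+1})=(\gamma R_j,1).
$$

Suppose that the current iterate $z$ lies in $[2.75,3]$. The asymptotic statements below hold as $R_0\to\infty$, uniformly in $j$ and $z$.

- At iteration $2j$, the state is exact and the step is $-R_j$. It is rejected because $F(z-R_j)>0>F(z)$. The radius $\gamma R_j$ is allowed.
- At iteration $2j+1$, the stored state is $z-R_j$. Its residual has norm $R_je^{-R_j^2}$, and it yields $g=F'(z-R_j)\sim R_j^{-2}$, so it passes (4.1). The step is $-g$, and $\rho_{2j+1}\sim2F'(z)/g\to\infty$. The step is accepted, and the radius $R_{j+1}$ is allowed.

For large $R_0$, the accepted steps have total length at most $2\sum_jR_j^{-2}<\frac14$. With probability one, the iterates therefore stay in $[2.75,3]$, where $F'$ is bounded away from zero. Conditions 3(a) and 3(b) both hold with $\Gamma=2/\gamma$, and only condition 2 fails.
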